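# Likelihood-Ratio Quantizers Can Be Exponentially Inefficient in Interactive Detection with Many Hypotheses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider sensors whose observations are independent given any one of $M$ hypotheses. If each sensor transmits once, likelihood-ratio quantizers (LRQ's) are optimal for every Bayesian criterion. We show that this principle can fail by an exponential factor when a sensor may transmit, listen, and transmit again. For every large $b$, we construct a two-sensor problem, with $M$ polynomial in $b$, in which a dialogue of $O(\log b)$ bits outperforms every protocol of LRQ's that uses $b$ bits per sensor, in any number of rounds. With polynomially many sensors and exponentially many hypotheses, the gap is as large as possible: $O(\log b)$ bits per sensor decide between two classes of hypotheses with error probability tending to $0$, whereas LRQ's with $b$ bits per sensor have error probability tending to $1/2$. Conversely, every protocol of $B$ binary messages is matched by LRQ's with $\min\{2^B,MB^2\}$ bits per sensor. We also determine the speaking orders for which LRQ's are optimal in all Bayesian problems.**

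## I. Introduction

A sensor that must summarize its observation in a few bits can choose among a vast number of quantizers. Decentralized detection is tractable largely because almost all of them can be ignored. When the observations are conditionally independent, it suffices to compare linear functions of the likelihoods and report the winner. This was found by Tenney and Sandell [2] and explained by Tsitsiklis [1], who identified such LRQ's with the extreme points of the set of achievable message distributions. His treatment covers any number of hypotheses, and he remarks that the structural result for parallel networks extends to acyclic ones.

This paper asks whether acyclicity is essential. In an interactive network, a sensor's first message affects what the others say, and thereby the use that the sensor can later make of the same observation. The optimality argument does not apply to that first message. Interaction and feedback have been studied in particular architectures [3], [4], and classical threshold rules are known to be strictly suboptimal in some sequential problems with signaling [5]. It could still be hoped that a modest number of extra bits always makes up for the restriction to LRQ's.

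We show that, with many hypotheses, exponentially more bits may be needed. The lower bound permits LRQ's with arbitrary coefficients and alphabets, chosen adaptively and at random, over any number of rounds. To our knowledge, no such separation was previously known.

### Summary of the paper

Section II defines protocols and shows how LRQ's can simulate them. Section III constructs the detection problems and states the separation. Its proof has two ingredients. In Section IV, we show that a polyhedral partition with a limited number of cells and facets is almost blind to a certain faint signal hidden in clutter. In Section V, we show that no short protocol can exploit the clutter itself. Section VI completes the proof and characterizes the speaking orders for which LRQ's are optimal.

## II. Protocols

There are $M$ hypotheses, a prior distribution, a finite set of decisions, and a cost for each pair of hypothesis and decision. The observations of the sensors are independent given the hypothesis.

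Let $\mathcal P_1,\dots,\mathcal P_M$ be the possible distributions of a sensor's observation, and let $\mathcal P$ be their sum. The sensor's *likelihood vector* $L(y)$ has components $(d\mathcal P_m/d\mathcal P)(y)$.

*Definition 2.1:* An *LRQ* with $D$ levels is a quantizer
$$\gamma(y)=\arg\min_{1\le d\le D} a_d^TL(y),\qquad a_1,\dots,a_D\in\Re^M, \tag{2.1}$$
where ties are resolved in favor of the smallest index.

This class contains the unambiguous likelihood quantizers of [1, Section V]. Some tie-breaking convention is necessary, since otherwise $a_d=0$ would describe every quantizer.

*Definition 2.2:* A *protocol* is a finite rooted tree. Each internal node belongs to a sensor, which applies a quantizer to its observation and broadcasts the result, thereby selecting a child. The leaf that is reached is the *transcript* $\Pi$, and it determines the decision. A message with $D$ possible values costs $\log_2D$ bits. A protocol *uses $b$ bits per sensor* if, along every path, the messages of each sensor cost at most $b$ bits. An *LR protocol* is one in which every quantizer is an LRQ.

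The coefficients in (2.1) may depend on the node, so a sensor may also use its posterior distribution given the past messages.

We use two elementary facts [15]. A tree in which every path costs at most $b$ bits has at most $2^b$ leaves. Also, the event that a given node is reached is a product of events concerning the individual sensors. Independent observations therefore remain independent given that event.

Private or shared coins cannot reduce the Bayes risk, because their best outcome can be fixed. We thus consider deterministic protocols only.

*Proposition 2.1:* Consider any protocol for a problem as above.

a) If no sensor speaks twice along any path, some LR protocol on the same tree has no larger risk.

b) If all messages are binary and the depth is at most $B\ge1$, some LR protocol with $\min\{2^B,MB^2\}$ bits per sensor has no larger risk. Each sensor speaks only once in that protocol. If $M=2$, then $B$ bits per sensor suffice.

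*Proof:* Select a sensor, and fix the decision rule and the quantizers of the other sensors. A *plan* $\sigma$ assigns a message to each node of the selected sensor. If the sensor follows the plan $\sigma(y)$ upon observing $y$, conditional independence shows that the risk is
$$\int a_{\sigma(y)}^TL(y)\,d\mathcal P(y),\qquad a_\sigma=\sum_{\ell\text{ consistent with }\sigma}a_\ell .$$
Here $\ell$ ranges over leaves. The $m$th component of $a_\ell$ is the product of the prior of hypothesis $m$, the cost at $\ell$, and the probability under that hypothesis that the other sensors follow the path to $\ell$.

a) In this case $a_\sigma$ is a constant plus a sum of terms, each depending on the message at a single node. The integrand is therefore minimized by an LRQ at each node. Apply this to the sensors in turn.

b) The function $V(x)=\min_\sigma a_\sigma^Tx$ is computed by backward recursion, with a minimum at the sensor's own nodes and a sum at all others. We bound the size of a set $\Sigma$ of plans that suffices to attain this minimum for every $x\ge0$.

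First, there are at most $2^{2^B}$ plans in all.

Second, consider an open convex region on which the functions at one level of the tree are linear. The level above requires fewer than $2^B$ linear comparisons. Since $K$ hyperplanes cut such a region into at most $(K+1)^M$ open pieces, each level multiplies the number of regions by at most $2^{MB}$. Thus $2^{MB^2}$ plans suffice on a dense set, and by continuity everywhere.

Third, let $M=2$ and restrict $x$ to the segment $x_1+x_2=1$, $x\ge0$. The number of affine pieces of concave functions on a segment is subadditive under both minima and sums. Hence $2^B$ plans suffice.

Let the sensor select its plan by the LRQ $\arg\min_{\sigma\in\Sigma}a_\sigma^TL(y)$. This does not increase the risk. After doing so for every sensor in turn, let each one announce its plan. These announcements determine the leaf of the resulting protocol, and hence its decision. Q.E.D.

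Part a) is the usual argument behind [1], [2]. The count for $M=2$ has a close counterpart for auctions with scalar types [6], and counting linear regions level by level is a familiar device for neural networks [12].

## III. An Exponential Separation

From now on, $b$ is a sufficiently large integer, and $c$ denotes an absolute positive constant whose value may change. Logarithms are natural unless a base is shown, $|\cdot|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$. Set
$$\delta=b^{-4},\qquad n=b^{13},\qquad k=b^{31}.$$

### A pair of sensors

We work with vectors whose coordinates are indexed by $h=(j,t,s)\in[k]\times[n]\times[n]$, and we write $e_h$ for the unit vectors. The $n$ coordinates with a given $\beta=(j,t)$ form a *block*. The $n$ blocks with a given $j$ form a *row*. For a set $T$ of blocks, $E_T$ is the space of vectors supported on $T$.

The first sensor observes two independent objects.

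i) *Clutter.* Each block belongs to a set $T$ with probability $1/n$, independently. Given $T$, the vector $\zeta$ is standard Gaussian on $E_T$.

ii) *Signal.* A row $J\in[k]$, positions $s_1,\dots,s_n\in[n]$, and signs $u_1,\dots,u_n\in\{\pm1\}$ are chosen uniformly and independently. They define
$$\xi=\sum_{t=1}^n u_te_{J,t,s_t}.$$

Let $X=\zeta+\delta\xi$.

The second sensor observes, for each row $j$, a pointer $\tau_j\in[n]$ and a sign vector $\rho_j\in\{\pm1\}^n$. These are uniform, mutually independent, and independent of the first sensor's data. Let $X'$ be the vector that equals $\rho_j$ on the block $(j,\tau_j)$, for every $j$, and vanishes elsewhere.

We call this joint distribution the *base law*. The *reference law* is the base law conditioned on the event $F=\{\|\zeta\|_\infty\le b\}$, and $\mathbb E_0$ denotes expectation under it. Note that
$$\Pr(F^c)\le 2kn^2e^{-b^2/2}\le e^{-b}.$$
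Under the reference law, $\zeta$, $\xi$, and $X'$ remain independent and symmetrically distributed.

### The hypotheses

Take $N$ such pairs of sensors. A hypothesis is a tuple
$$(\omega;\ h_1,r_1,\dots,h_N,r_N),$$
where $\omega$ and the $r_i$ are signs and the $h_i$ are coordinates. The $M=2(2b^{57})^N$ hypotheses are equiprobable.

Given a hypothesis, the $2N$ observations are independent. With respect to their reference laws, the two observations of pair $i$ have densities
$$1+\alpha r_iX_{h_i}\qquad\text{and}\qquad 1+\omega r_iX'_{h_i},\qquad\text{where }\alpha=\frac1{4b}. \tag{3.1}$$
These are valid densities, since $X$ and $X'$ have mean zero, $\alpha\|X\|_\infty\le1/2$, and $\|X'\|_\infty\le1$.

The task is to decide $\omega$, and $P_e$ is the probability of deciding incorrectly. Define
$$\lambda=\frac{\alpha}{kn^2},\qquad \kappa=\lambda\delta=\tfrac14b^{-62}.$$

The main result of the paper follows.

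*Proposition 3.1:* For every sufficiently large $b$ and every $N\ge1$, the problem above has these properties.

a) A protocol with at most $44\log_2b+1$ bits per sensor, in which each sensor speaks twice, achieves
$$P_e\le\min\left\{\tfrac12(1-\kappa),\ e^{-N\kappa^2/2}\right\}.$$

b) Every LR protocol with $b$ bits per sensor satisfies
$$P_e\ge\tfrac12\left(1-\sqrt{1-e^{-cN\kappa^2/b^2}}\right).$$

*Corollary 3.1:* The following hold for sufficiently large $b$.

a) *Two sensors.* For $N=1$, we have $M=4b^{57}$. A protocol with $O(\log b)$ bits achieves $1-2P_e\ge\kappa$. Every LR protocol with $b$ bits per sensor has $1-2P_e\le c\kappa/b$.

b) *Extreme gap.* For $N=b/\kappa^2=16b^{125}$, a protocol with $O(\log b)$ bits per sensor achieves $P_e\le e^{-b/2}$. Every LR protocol with $b$ bits per sensor has $P_e\ge\frac12-c/\sqrt b$.

c) *Error exponents.* As $N\to\infty$, protocols with $O(\log b)$ bits per sensor achieve an error exponent per pair of at least $\kappa^2/2$. LR protocols with $b$ bits per sensor achieve at most $c\kappa^2/b^2$.

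*Proof:* Apply Proposition 3.1, using $1-e^{-x}\le x$ for a) and b), and $1-\sqrt{1-x}\ge x/2$ for c). Q.E.D.

In part a), a dialogue of $B=O(\log M)$ binary messages can be matched by LRQ's only at a cost of $2^{\Omega(B)}$ bits, and of $M^{\Omega(1)}$ bits. Thus Proposition 2.1b) cannot be improved to a bound that is polynomial in $B$ and $\log M$.

The idea of the construction is as follows. The signal is faint, but it fills a row, so it is certain to meet the second sensor's block in that row. Announcing $J$ is therefore very useful. The clutter is loud, but it rarely meets the second sensor's blocks, and the meetings are hard to find. An LRQ cannot ignore the loud blocks, and for this reason it cannot locate $J$.

The closest earlier separation that we know is that of Nisan and Segal [7]. They showed that demand queries can be exponentially less efficient than general messages in combinatorial allocation. Their queries attach prices to bundles, whereas (2.1) permits arbitrary linear scores, and our bound concerns Bayes risk under conditional independence. The exchange of a row and a pointer is borrowed from pointer chasing [9].

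## IV. Polyhedral Partitions

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Besides Pinsker's inequality, we use the following standard facts.

**F1** (Prékopa [13]). A standard Gaussian measure $\mathcal G$ satisfies $\mathcal G(\frac12K+\frac12K')\ge\sqrt{\mathcal G(K)\mathcal G(K')}$ for convex sets $K,K'$.

**F2** (Grünbaum's inequality; see [14]). If $Z$ has a log-concave distribution and $\ell$ is affine, then $\Pr(\ell(Z)\ge\mathbb E\ell(Z))\ge1/e$. This applies to a Gaussian vector conditioned on a convex set.

**F3.** If $P$ is standard Gaussian or uniform on $\{\pm1\}^n$, and $Q$ has mean $m$, then $\mathrm{KL}(Q\|P)\ge|m|^2/2$. If $P$ is any product measure, $\mathrm{KL}(Q\|P)$ is at least the sum of the relative entropies of the marginals. If $Q$ is $P$ conditioned on an event of probability $p$, then $\mathrm{KL}(Q\|P)=\log(1/p)$.

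*Proposition 4.1:* Let $\Re^{kn^2}$ be partitioned into at most $e^b$ cells. Suppose that each cell is an intersection of at most $e^b$ halfspaces, open or closed. Let $Q_\xi$ be the conditional distribution, under the base law and given $\xi$, of the cell containing $X$. Then there is a distribution $\overline Q$ on the cells such that
$$\mathbb E\,\mathrm{TV}(Q_\xi,\overline Q)\le c/b^2 .$$

*Proof:* Put $\theta=36b\delta\le1/2$, and multiply every cell by $1-\theta$. We must then study the cell containing $(1-\theta)(\zeta+\delta\xi)$. We will compare it with the cell containing $\zeta$.

Let $\mathcal G_T$ be the standard Gaussian measure on $E_T$. For a cell $C$ and a vector $g$, define
$$P_T(C,g)=\mathcal G_T\{z\in E_T\mid z+g\in C\},\qquad P_T(C)=P_T(C,0).$$
For $\beta\notin T$, let $g$ be standard Gaussian on the block $\beta$. Call $\beta$ *free* for $(T,C)$ if
$$\mathbb E_g\,|P_T(C,g)-P_T(C)|\le P_T(C)/100. \tag{4.1}$$
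Call $(T,C,J)$ *good* if $P_T(C)\ge e^{-2b}$ and every block of row $J$ is either free or in $T$.

*Lemma 4.1:* Let $C$ be the cell containing $\zeta$. Then $(T,C,J)$ is good except with probability $c/b^2$.

*Proof:* For $\beta\in T$, let $I_\beta(T)$ be the mutual information between $\zeta_\beta$ and $C$ when the clutter set equals $T$. The blocks are independent and $C$ has entropy at most $b$, so $\sum_{\beta\in T}I_\beta(T)\le b$. Adding a block to $T$ divides its probability by $n-1$. Consequently,
$$\mathbb E\sum_{\beta\notin T}I_\beta(T\cup\{\beta\})=(n-1)\,\mathbb E\sum_{\beta\in T}I_\beta(T)\le nb. \tag{4.2}$$

Fix $T$ and $\beta\notin T$. Write $I=I_\beta(T\cup\{\beta\})$, $P_g=P_T(\cdot,g)$, and $\overline P=\mathbb E_gP_g$. Pinsker's inequality gives $\mathbb E\|P_g-\overline P\|_1\le\sqrt{2I}$.

By F1, $P_0\ge\min\{P_g,P_{-g}\}$ on each cell. Therefore
$$\|P_0-\overline P\|_1=2\sum_C(\overline P-P_0)_+\le\|P_g-\overline P\|_1+\|P_{-g}-\overline P\|_1 .$$
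It follows that $\mathbb E\|P_g-P_0\|_1\le3\sqrt{2I}$. The cells for which (4.1) fails thus have total $P_T$-probability at most $c\sqrt I$.

There are $kn$ blocks, and $J$ is independent of $(T,C)$. By (4.2) and the Cauchy–Schwarz inequality, row $J$ contains a block that is neither free nor in $T$ with probability at most
$$\frac ck\sqrt{kn\cdot nb}=cn\sqrt{b/k}=c/b^2 .$$
Finally, cells with $P_T(C)<e^{-2b}$ have total probability at most $e^{-b}$. Q.E.D.

Now fix $T$ and $C$ with $p=P_T(C)\ge e^{-2b}$. Let $m$ be the mean of $\mathcal G_T$ conditioned on $C$. By F3, $|m|^2\le4b$. For an affine function $\ell$, let $\ell_0$ denote its linear part.

The next lemma says that a displacement in a free block can be offset by a small change in the clutter. The corrected displacement has a controlled effect on all the constraints defining $C$.

*Lemma 4.2:* If $\beta$ is free, there is a linear map $H_\beta$ from the block $\beta$ into $E_T$ such that
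$$\sum_{s=1}^n|H_\beta e_{\beta,s}|^2\le24b, \tag{4.3}$$
and such that every affine function $\ell$ that is nonnegative on $C$ satisfies
$$\sum_{s=1}^n\ell_0(e_{\beta,s}+H_\beta e_{\beta,s})^2\le\big(12\,\ell(m)\big)^2. \tag{4.4}$$

*Proof:* Let $\Gamma$ be the set of vectors $g$ in the block $\beta$ for which both $P_T(C,g)$ and $P_T(C,-g)$ are at least $p/2$. This set is symmetric. By (4.1) and Markov's inequality, its Gaussian measure is at least $24/25$.

For a unit vector $v$, the Cauchy–Schwarz inequality gives $\mathbb E[1_{\Gamma^c}(v^Tg)^2]\le\sqrt{3/25}<1/2$. Hence the matrix $S=\mathbb E[1_\Gamma gg^T]$ is invertible on the block, with $\|S^{-1}\|\le2$.

For $g\in\Gamma$, let $\mu(g)\in E_T$ be the mean of $\mathcal G_T$ conditioned on $z+g\in C$. By F3, $|\mu(g)|^2\le2\log(2/p)\le6b$. We claim that
$$0\le\ell(g+\mu(g))\le7\,\ell(m). \tag{4.5}$$
The first inequality holds because $\ell\ge0$ on $C$. For the second, put $a=\ell(g+\mu(g))$, and consider the convex sets
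$$K_+=\{z\in E_T\mid z+g\in C,\ \ell(z+g)\ge a\},$$
$$K_-=\{z\in E_T\mid z-g\in C\}.$$
By F2, $\mathcal G_T(K_+)\ge p/(2e)$. Also, $\mathcal G_T(K_-)\ge p/2$. Every point of $\frac12K_++\frac12K_-$ lies in $C$ and satisfies $\ell\ge a/2$. By F1, these points have measure at least $p/(2\sqrt e)$. Thus $\ell(m)\ge a/(4\sqrt e)$, which proves (4.5).

Define
$$H_\beta=\mathbb E[1_\Gamma\,\mu(g)g^T]\,S^{-1}.$$
The coordinates of $g$ are orthonormal in $L^2$. Bessel's inequality therefore gives $|\mathbb E[fg]|^2\le\mathbb Ef^2$ for any scalar function $f$. Applying this to each coordinate of $1_\Gamma\mu(g)$ proves (4.3).

Since $\Gamma$ is symmetric, $\mathbb E[1_\Gamma g]=0$. Hence, on the block $\beta$,
$$\mathrm{Id}+H_\beta=\mathbb E[1_\Gamma\,(g+\mu(g)-m)g^T]\,S^{-1}.$$
By (4.5), $|\ell_0(g+\mu(g)-m)|\le6\ell(m)$ on $\Gamma$. Another application of Bessel's inequality proves (4.4). Q.E.D.

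We return to the proof of the proposition. For $\beta\in T$, define $H_\beta=-\mathrm{Id}$. This map also takes values in $E_T$. It satisfies (4.4), and it satisfies (4.3) with $n$ in place of $24b$.

Fix a good triple $(T,C,J)$, and set
$$\eta=\sum_{t=1}^nu_tH_{J,t}\,e_{J,t,s_t}\in E_T .$$
Let $N_J$ be the number of blocks of $T$ in row $J$. The signs are independent and each $s_t$ is uniform, so
$$\mathbb E_{u,s}|\eta|^2\le24b+N_J. \tag{4.6}$$

Consider one of the constraints, $\ell\ge0$ or $\ell>0$, that define $C$. If $\ell(m)=0$, then (4.4) gives $\ell_0(\xi+\eta)=0$. Otherwise,
$$\frac{\ell_0(\xi+\eta)}{12\,\ell(m)}=\sum_{t=1}^nu_t\,v_{t,s_t},$$
where the numbers $v_{t,s}$ satisfy $\sum_sv_{t,s}^2\le1$ for every $t$. Since $\cosh x\le1+x^2$ for $|x|\le1$,
$$\mathbb E_{u,s}\exp\Big(-\sum_tu_tv_{t,s_t}\Big)\le(1+1/n)^n\le e .$$
We apply Markov's inequality and a union bound over the at most $e^b$ constraints. Except with probability $e^{1-2b}$, all of them satisfy
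$$\ell_0(\xi+\eta)\ge-36b\,\ell(m). \tag{4.7}$$

Suppose that (4.7) holds, and let
$$w=\frac{\theta}{1-\theta}\,m+\delta\eta\in E_T .$$
For every $z$ and every defining constraint $\ell$,
$$\begin{aligned}\ell\big((1-\theta)(z+w+\delta\xi)\big)&=(1-\theta)\ell(z)+\theta\ell(m)+(1-\theta)\delta\,\ell_0(\xi+\eta)\\&\ge(1-\theta)\ell(z).\end{aligned}$$
Thus $(1-\theta)(\zeta+\delta\xi)\in C$ whenever $\zeta\in(C\cap E_T)+w$.

Let $Q_{T,\xi}(C)$ be the conditional probability of the former event given $T$ and $\xi$. Translating the Gaussian density and applying Jensen's inequality, we obtain
$$\begin{aligned}Q_{T,\xi}(C)&\ge\int_{C\cap E_T}e^{-w^Tz-|w|^2/2}\,d\mathcal G_T(z)\\&\ge p\,e^{-w^Tm-|w|^2/2}\\&\ge p\,\big(1-|w||m|-|w|^2/2\big).\end{aligned} \tag{4.8}$$

We have $|m|^2\le4b$ and $\mathbb EN_J=1$. Together with (4.6), this shows that the contribution of good triples to the mean of $|w|^2$ is at most $c\delta^2b^3$. Their contribution to the mean of $|w||m|$ is then at most $c\delta b^2$. Both quantities are at most $c/b^2$. Combining (4.8), Lemma 4.1, and the exceptional probability in (4.7), we find
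$$\mathbb E\,\mathrm{TV}(Q_{T,\xi},P_T)=\mathbb E\sum_C\big(P_T(C)-Q_{T,\xi}(C)\big)_+\le c/b^2 .$$
Take $\overline Q=\mathbb E_TP_T$ and use the convexity of total variation. Q.E.D.

Combining concentration with a union bound over facets is a classical idea in convex geometry [10]. The additional difficulty here is that a cell may be arbitrarily thin, so that the signal moves a typical point out of it. The correction $\eta$ deals with this.

*Corollary 4.1:* Consider an LR protocol for one pair, with $b$ bits per sensor. If a function $\psi(\Pi,\xi,X')$ is odd in $\xi$ and bounded in magnitude by $1$, then $|\mathbb E_0\psi|\le c/b^2$.

*Proof:* The densities of the first sensor in (3.1) sum to $M$ over all hypotheses. Its likelihood vector is therefore an affine function of $X$. We extend its quantizers to all $X\in\Re^{kn^2}$ by the same affine formulas.

Fix $X'$, which determines the second sensor's observation. The reachable transcripts partition the values of $X$ into at most $2^b$ cells. A message with $D$ levels contributes $D-1$ halfspaces to a cell. Along a path, $\sum(D-1)\le\prod D\le2^b$. Proposition 4.1 thus applies.

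If the transcript were drawn from $\overline Q$, independently of $\xi$, then $\psi$ would have mean zero by symmetry. Its mean under the base law is consequently at most $c/b^2$ in magnitude. Conditioning on $F$ changes that mean by at most $2e^{-b}$. Q.E.D.

## V. The Information in the Clutter

The bound of this section applies to arbitrary quantizers. For a protocol involving one pair, define
$$\Phi(\Pi)=\sum_\beta\big|\mathbb E_0[\zeta_\beta\mid\Pi]\big|\;\big|\mathbb E_0[X'_\beta\mid\Pi]\big| .$$

*Proposition 5.1:* Every protocol for one pair, with $b$ bits per sensor, satisfies
$$\mathbb E_0\Phi^2\le cb^3/n=c\delta^2/b^2 .$$

*Proof:* Let the first sensor begin by announcing whether $F$ occurs, and let the protocol stop if it does not. Since $\Pr(F)\ge1/2$, it is enough to prove the analogous bound under the base law, for every protocol with at most $e^{2b}$ leaves.

At any node, let $p_\beta$ be the conditional probability that $\beta\in T$. For $\beta=(j,t)$, let $q_\beta$ be the conditional probability that $\tau_j=t$. The two observations are independent given the node. Therefore $p_\beta$, $q_\beta$, and $p_\beta q_\beta$ are martingales along the path. A single message changes only one of $p_\beta$ and $q_\beta$.

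At a leaf, let $\Lambda_1$ and $\Lambda_2$ be the negative logarithms of the probabilities of the two sensors' events. Then $\Lambda=\Lambda_1+\Lambda_2$ is the negative logarithm of the probability of the leaf. In particular,
$$\mathbb E\Lambda\le2b,\qquad \Pr(\Lambda>y)\le e^{2b-y}. \tag{5.1}$$

Introduce the nonnegative convex function
$$\varphi(p)=p\log(np)-p+1/n .$$
The relative entropy of a Bernoulli$(p)$ law with respect to a Bernoulli$(1/n)$ law is at least $\varphi(p)$. That of the conditional law of $\tau_j$ with respect to the uniform law equals $\sum_t\varphi(q_{j,t})$.

Apply F3 and the chain rule to the independent blocks of the first sensor and to the independent rows of the second. With the convention $0/0=0$, this gives
$$\Lambda_1\ge\sum_\beta\left(\varphi(p_\beta)+\frac{|\mathbb E[\zeta_\beta\mid\Pi]|^2}{2p_\beta}\right),$$
$$\Lambda_2\ge\sum_\beta\left(\varphi(q_\beta)+\frac{|\mathbb E[X'_\beta\mid\Pi]|^2}{2q_\beta}\right). \tag{5.2}$$
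Let $R=\max_\beta p_\beta q_\beta$, evaluated at the leaf. The Cauchy–Schwarz inequality yields
$$\Phi^2\le4R\Lambda_1\Lambda_2\le R\Lambda^2. \tag{5.3}$$

We next bound $\mathbb ER$. Put $x=e^2/n$. Initially, $p_\beta=q_\beta=1/n<x$. Say that $\beta$ is *activated* at the first node where $\max\{p_\beta,q_\beta\}\ge x$.

At that node, the smaller of the two probabilities is still below $x$. Moreover, $\varphi(p)\ge p$ for $p\ge x$. Hence, at activation,
$$p_\beta q_\beta\le x\big(\varphi(p_\beta)+\varphi(q_\beta)\big).$$
The left-hand side is a martingale and the right-hand side is a nonnegative submartingale. Optional stopping gives, for the values at the leaf,
$$\mathbb E[p_\beta q_\beta;\ \beta\text{ activated}]\le x\,\mathbb E[\varphi(p_\beta)+\varphi(q_\beta)].$$
A block that is never activated has $p_\beta q_\beta\le x^2$. Summing over activated blocks, and using (5.1) and (5.2), we obtain
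$$\mathbb ER\le x^2+x\,\mathbb E\Lambda\le cb/n .$$
Finally, since $R\le1$, (5.1) and (5.3) imply
$$\mathbb E\Phi^2\le16b^2\,\mathbb ER+\mathbb E[\Lambda^2;\Lambda>4b]\le cb^3/n+cb^2e^{-2b}.$$
The second term is absorbed by the first because $n$ is polynomial in $b$. Q.E.D.

The estimate of $R$ says that a common element of two independent random sets is hard to find. Related communication lower bounds are proved in [11].

## VI. Interactive Decentralized Detection

*Proof of Proposition 3.1:* Average the product of the densities (3.1) over $h_i$ and $r_i$. Given $\omega$, the pairs are independent, and each has density
$$1+\omega\lambda W,\qquad W=X^TX'=\zeta^TX'+\delta U, \tag{6.1}$$
with respect to the reference law. Here
$$U=\xi^TX'=u_{\tau_J}\,\rho_{J,s_{\tau_J}}\in\{\pm1\},$$
and $|\lambda W|\le1/2$.

a) Each pair sends the following four messages.

1. The first sensor sends $J$.
2. The second sends $t=\tau_J$.
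3. The first sends $(s_t,u_t)$.
4. The second sends $\rho_{J,s_t}$.

The costs are $44\log_2b+1$ bits for the first sensor and $13\log_2b+1$ bits for the second. The messages determine $U$.

Under the reference law, $U$ has mean zero, and $\zeta$ has mean zero and is independent of $(\xi,X')$. By (6.1),
$$\mathbb E[U\mid\omega]=\omega\lambda\delta=\omega\kappa .$$
Deciding according to one pair gives $P_e=(1-\kappa)/2$. A majority vote gives $P_e\le e^{-N\kappa^2/2}$, by Hoeffding's inequality. We use the better of the two rules.

b) First consider an LR protocol for one pair. Independence given the transcript shows that $|\mathbb E_0[\zeta^TX'\mid\Pi]|\le\Phi$.

Let $f(\Pi)=\mathbb E_0[U\mid\Pi]$. The function $\psi=(\xi^TX')f(\Pi)$ satisfies the assumptions of Corollary 4.1. Thus $\mathbb E_0f^2=\mathbb E_0\psi\le c/b^2$. Together with Proposition 5.1, this yields
$$\mathbb E_0\big(\mathbb E_0[W\mid\Pi]\big)^2\le2\,\mathbb E_0\Phi^2+2\delta^2\,\mathbb E_0f^2\le c\delta^2/b^2. \tag{6.2}$$

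Now consider an LR protocol for $N$ pairs, in which all sensors hear all messages. Let $\mathbb E_0$ refer to the product of the reference laws. Put $\widehat W_i=\mathbb E_0[W_i\mid\Pi]$, where $W_i$ is the variable (6.1) of pair $i$.

Fixing the observations of all other pairs leaves an LR protocol for pair $i$, with $b$ bits per sensor. Indeed, the likelihood vectors of pair $i$ merely repeat, up to normalization, the components that they have when $N=1$. By (6.2) and conditional Jensen's inequality,
$$\mathbb E_0\widehat W_i^2\le c\delta^2/b^2 .$$

Under the reference law, the pairs are independent given $\Pi$. The distribution of $\Pi$ given $\omega$ therefore has density $\prod_i(1+\omega\lambda\widehat W_i)$ with respect to its reference distribution. The Bhattacharyya coefficient of the two conditional distributions is
$$\begin{aligned}A&=\mathbb E_0\prod_{i=1}^N\sqrt{1-\lambda^2\widehat W_i^2}\\&\ge\exp\Big(-\lambda^2\sum_i\mathbb E_0\widehat W_i^2\Big)\ \ge\ e^{-cN\kappa^2/b^2}.\end{aligned}$$
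We have used Jensen's inequality and the bound $\frac12\log(1-x^2)\ge-x^2$, valid for $|x|\le1/2$. The total variation distance between the two distributions is at most $\sqrt{1-A^2}$. Hence $P_e\ge\frac12(1-\sqrt{1-A^2})$, as required. Q.E.D.

### Speaking orders

A *speaking order* is a finite sequence of sensors in which consecutive entries are distinct. Consecutive transmissions by one sensor are regarded as a single message.

*Proposition 6.1:* For a speaking order, the following are equivalent.

a) For every $M$, every Bayesian problem with conditionally independent observations, and every choice of message alphabets, each protocol with this order is matched in risk by an LR protocol with the same order and alphabets.

b) No sensor occurs twice in the order.

*Proof:* Proposition 2.1a) shows that b) implies a).

Suppose that b) fails. The order then contains a subsequence in which one sensor speaks, a second sensor speaks, and the first speaks again. Give these three messages $k$, $2n$, and $2n$ levels, respectively, and give every other message two levels. For large $b$, each sensor uses at most $b$ bits. Let all remaining sensors have constant observations.

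For the two selected sensors, use the model of Section III with $N=1$ and one change. Under the hypothesis $(\omega;h,r)$, where $h=(j,t,s)$, the second sensor has density $1+\omega rX'_{j,t,1}$. A decision is a pair $(\widehat\omega,\widehat h)$, with $\widehat h=(\widehat j,\widehat t,\widehat s)$. It earns the reward $\omega\widehat\omega$ if $\widehat h=h$, and zero otherwise. The cost is the negative of the reward. Averaging over the hypotheses shows that the expected reward is
$$\lambda\,\mathbb E_0\big[\widehat\omega\,X_{\widehat h}\,X'_{\widehat j,\widehat t,1}\big]. \tag{6.3}$$

Let the three messages be $J$, then $(t,\rho_{J,1})$ with $t=\tau_J$, and then $(s_t,u_t)$. The decision $\widehat h=(J,t,s_t)$, $\widehat\omega=u_t\rho_{J,1}$ earns $\lambda\delta$.

For an LR protocol, substitute $X=\zeta+\delta\xi$ in (6.3). The clutter contributes at most $\lambda\mathbb E_0\Phi\le c\lambda\delta/b$, by Proposition 5.1. The first sensor's likelihood vector is unchanged, so Corollary 4.1 still applies. It shows that the signal contributes at most $c\lambda\delta/b^2$. For large $b$, the total is less than $\lambda\delta$, and a) fails. Q.E.D.

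*Remarks:*

1) The lower bounds use (2.1) only for the first sensor of each pair. The second sensor may use arbitrary quantizers.

2) By dominated convergence, the lower bounds also hold when the quantizers are pointwise limits of LRQ's. This includes rules that resolve ties in (2.1) by further linear comparisons, in lexicographic order. Such hierarchical partitions, and their extremal properties, are studied in [8].

3) A large $M$ is essential to the exponential separation. For fixed $M$, Proposition 2.1b) limits the overhead per sensor to a polynomial in the length of the protocol. We make no claim of a separation for two simple hypotheses.

4) In the two-sensor example, the advantages over guessing differ by a factor of order at least $b$, but both are polynomially small. The gap between $0$ and $1/2$ in Corollary 3.1b) uses many sensors, exponentially many hypotheses, and a separate bit budget for each sensor. We have not proved a constant gap with only two sensors, and we have not tried to optimize the powers of $b$.
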